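# Online Task Offloading With Outage Guarantees: The Best Polynomial-Time Throughput–Reliability Trade-off Under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies online task offloading in a multi-access edge computing (MEC) network whose tasks must meet their deadlines in all but a prescribed fraction of time-slots. Such outage constraints are non-convex. We assume that delays are linear in the loads along paths of at most $k$ resources. The network state may be arbitrarily correlated across resources and is revealed after each decision. For every $c\ge1$, we give a polynomial-time online algorithm that matches any feasible stationary randomized policy at $c$ times its outage target and a fraction

$$\theta_k(c)=\frac ck\Big(1-\big(1-\tfrac1c\big)^k\Big)$$

of its traffic. For transmission followed by edge execution, this fraction is $1-1/(2c)$. Over $T$ slots, the queues and the excess number of late tasks are $\tilde{\mathcal O}(\sqrt T)$ with high probability. Under strict feasibility, so is the regret against the scaled benchmark. We also prove that no polynomial-time algorithm guarantees a larger fraction, for any $k\ge2$ and rational $c\ge1$, assuming the Unique Games Conjecture and NP ≠ RP. For $c=1$, the assumption NP ≠ RP suffices.

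**Index Terms**—Online learning, outage probability, chance constraints, hardness of approximation, multi-access edge computing.

## I. INTRODUCTION

A smart device (SD) in an MEC network splits its work between its own processor and the servers at a base station (BS). It must decide before it knows the channel rates and processor speeds of the coming slot. Many applications are judged by how often they miss a deadline. This frequency is a discontinuous, non-convex function of the loads, and it depends on the joint behaviour of all the resources that a task uses.

Sun and Nakhai [1] treat offloading as online convex optimization with long-term queue constraints. They leave two problems open: guaranteeing the end-to-end delay of each task with an adjustable outage probability, and adding energy constraints. The online methods in [2]–[4] cover energy but need convex constraints. Authors in [5] obtain hard deadlines in a model where the deadline reduces to an affine constraint. Reliability in offloading is addressed through the tails of queue lengths in [6], through a closed-form success probability in [7], and through overload risk in [8].

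Even with a known distribution, finding the best fixed action under a joint chance constraint is NP-hard [9]. Convex safe approximations [10] return a fixed action, which can lose an unbounded factor in throughput (Remark 1). Approximation guarantees are known for independent demands [11] and for covering problems [12], and randomization is known to help in chance-constrained control [13]. To our knowledge, no constant-factor guarantee was available, online or offline, for deadline constraints with serial stages and correlated states.

This paper determines how much traffic can be carried in polynomial time under such constraints. The main contributions are as follows.

- We show how to replace any randomized policy by one that depends only on its marginals and on one common random number. Every mean load is multiplied by $\theta_k(c)$. The outage probability grows by a factor of at most $c$, simultaneously for all states and all deadlines (Theorem 1).
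- We turn this construction into a polynomial-time online algorithm for outage, queue and energy constraints. It needs no statistics. Its backlog bound needs only a feasible benchmark of bounded variation, and its regret bound also needs strict feasibility (Theorem 2).
- We prove that $\theta_k(c)$ cannot be improved in polynomial time, under the assumptions stated in the abstract. This holds even with a known distribution, one outage constraint and a deterministic benchmark. For $k=2$, the hard instances use the delay function of [1] with correlated states (Theorem 3).

Several ingredients come from earlier work. For $k=c=1$, our construction is the threshold rounding of submodular minimization [14], [15]. The two quantile bounds behind Lemma 2 are known in risk aggregation [16], and our certificates resemble the dual functions of [17]. The extremal example is a completely mixable distribution [18]. The learning step combines fixed share [19], exponential potentials [4] and the control of multipliers through interval regret [20]. The reduction from Unique Games adapts the subcube test of [21], [22]. The new elements are the interpolation between the two quantile bounds, the curve $\theta_k(c)$, and the proofs that this curve is achievable online and optimal.

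Throughout, bold letters denote vectors, $[a]^+=\max\{a,0\}$, and $\mathbb 1\{\cdot\}$ is an indicator. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

Section II gives the model and Section III the performance metrics. Section IV develops and analyses the algorithm and states its optimality. Section V evaluates the trade-off, and Section VI concludes.

**TABLE I: Summary of Parameters**

| Notation | Description |
|---|---|
| $T,\ t$ | Number and index of time-slots |
| $M,\ N$ | Numbers of SDs and servers |
| $I,\ i$ | Number and index of resources |
| $J,\ j$ | Number and index of constraints |
| $k$ | Largest number of resources in series |
| $\epsilon,\ c$ | Outage target of the benchmark and allowed inflation |
| $h,\ \theta$ | Abbreviations for $1/c$ and $\theta_k(c)$ |

## II. SYSTEM MODEL

### A. Local and edge computing

In each slot, the $m$th SD processes $d^m$ bits locally and transmits $a^m$ bits. The $n$th server executes $z^n$ bits. Each of these loads lies between zero and a capacity. As in [1], the delay of the $m$th SD is

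$$\max\Big\{\ell^m_{\rm loc}\,d^m,\ \ \ell^m_{\rm up}\,a^m+\max_n\ell^n_{\rm ser}\,z^n\Big\},\tag{1}$$

where the coefficients are the times per bit in that slot. This delay excludes waiting in buffers, whose lengths are bounded separately. Because (1) depends only on the total transmitted by an SD, we keep the offloaded bits in one buffer at the BS, whereas [1] has one buffer per server. Energy consumption is linear in the loads.

A task is *late* if (1) exceeds its deadline. Deadlines may differ between devices and between slots.

### B. Delay functions of depth $k$

Dividing each load by its capacity gives an action $\mathbf x\in[0,1]^I$. We also divide each delay by its deadline. A *delay function of depth $k$* has the form

$$D(\mathbf x)=\max_{P\in\mathcal P}\sum_{i\in P}\ell_ix_i,\qquad \ell_i\ge0,\quad |P|\le k,\tag{2}$$

and the task is late if $D(\mathbf x)>1$. The family of paths $\mathcal P$ is given by a list or by an acyclic graph, so a longest path is easy to find. The function $D$ is convex and nondecreasing.

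The delay (1) has depth $2$ for all $M$ and $N$, with $I=2M+N$. Purely parallel execution has depth $1$, and each further relay or computing tier adds one. The coefficients $\ell_i$ need not be bounded, which matters under Rayleigh fading.

## III. PROBLEM FORMULATION

In slot $t$, the controller chooses $\mathbf x_t$ and then observes a state $\omega_t$. The state specifies the functions

$$g_t^j(\mathbf x)=b_t^j+\langle\mathbf v_t^j,\mathbf x\rangle+w_t^j\,\mathbb 1\{D_t^j(\mathbf x)>1\},\qquad j=0,\dots,J,\tag{3}$$

where $J\ge1$, $w_t^j\ge0$ and $D_t^j$ has depth $k$. We scale them so that $|b_t^j|+\|\mathbf v_t^j\|_1+w_t^j\le1$. The state may depend in any way on the history $\mathcal F_{t-1}$, but not on the random number that the controller draws in slot $t$.

The function $g_t^0$ is the cost, for example energy minus throughput. The other functions are long-term constraints. Up to scaling, they include:

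- the queue constraints, which are the arrivals minus $d^m+a^m$ at an SD, and $\sum_ma^m-\sum_nz^n$ at the BS;
- the energy used by an SD minus its budget per slot;
- the outage constraints $\mathbb 1\{D_t^m(\mathbf x)>1\}-c\epsilon_m$.

Violation is measured by the *backlogs*

$$q_1^j=0,\qquad q_{t+1}^j=[q_t^j+g_t^j(\mathbf x_t)]^+,\qquad j=1,\dots,J.\tag{4}$$

For a queue constraint, this is the queue length. For any constraint, $\max_tq_t^j$ bounds the aggregate violation on every interval of slots.

A *policy* $\pi$ is a distribution of an action $\mathbf X\in[0,1]^I$, drawn independently of the current state. Fix $c\ge1$, and note that $\theta=c\int_0^h(1-y)^{k-1}dy\le1$. The scaled performance of $\pi$ is

$$\hat g_t^j(\pi)=b_t^j+\theta\,\langle\mathbf v_t^j,\mathbb E_\pi\mathbf X\rangle+c\,w_t^j\,\mathbb P_\pi\big(D_t^j(\mathbf X)>1\big).\tag{5}$$

Consider policies $\pi_1,\dots,\pi_T$, where $\pi_t$ is determined by $\mathcal F_{t-1}$ and has marginals $\pi_t^i$. The sequence is *feasible with margin $\xi\ge0$ and variation $\mathcal V$* if, almost surely,

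$$\mathbb E[\hat g_t^j(\pi_t)\mid\mathcal F_{t-1}]\le-\xi\quad(j\ge1,\ t\le T),\qquad \sum_{t=2}^T\sum_{i=1}^I d_{\rm TV}(\pi_t^i,\pi_{t-1}^i)\le\mathcal V.\tag{6}$$

Here $d_{\rm TV}$ is the total variation distance. With $\xi=0$, condition (6) says that the benchmark has outage probabilities at most $\epsilon_m$ while it serves $1/\theta$ times the arrivals with $1/\theta$ times the energy budget. The *dynamic regret* is

$$R_T=\sum_{t=1}^Tg_t^0(\mathbf x_t)-\sum_{t=1}^T\hat g_t^0(\pi_t).\tag{7}$$

For $k=c=1$ we have $\theta=1$, so there is no scaling.

**Remark 1.** A fixed action is not enough. Take one resource whose coefficient is $H>1$ with probability $2c\epsilon\le1$, and $1$ otherwise. A fixed load with outage probability at most $c\epsilon$ cannot exceed $1/H$. Using the full load with probability $1/(2c)$, and idling otherwise, gives outage probability $\epsilon$ and throughput $1/(2c)$ for every $H$.

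## IV. ONLINE RESOURCE ALLOCATION WITH OUTAGE GUARANTEES

### A. Algorithm development

A joint distribution of $I$ loads is too large to store, so the algorithm keeps only marginals $\mathbf p=(p^1,\dots,p^I)$. For $X_i\sim p^i$ and $y\in[0,1)$, define

$$u_i(y)=\min\{r\ge0:\mathbb P(X_i>r)\le y\},\qquad \bar u_i(y)=\frac1{1-y}\int_y^1u_i(s)\,ds.\tag{8}$$

After the highest fraction $y$ of the loads is discarded, $u_i(y)$ is the largest remaining load and $\bar u_i(y)$ is the mean remaining load. Both are nonincreasing in $y$. If $s$ is uniform on $[0,1)$, then $u_i(s)$ has law $p^i$.

The BS draws one number $Y$ uniformly from $[0,h)$. The network plays $\tilde{\mathbf x}(Y)$, where

$$\tilde{\mathbf x}(y)=\kappa(y)\,\bar{\mathbf u}(y)+\big(1-\kappa(y)\big)\frac{\mathbf u(y)}k,\qquad \kappa(y)=\Big(\frac{1-h}{1-y}\Big)^k.\tag{9}$$

Since $\kappa(y)\in[0,1]$, this action respects the capacities.

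Call $y\in[0,1)$ *safe* for $D$ if $D(\mathbf u(y)/k)\le1$ and $D(\bar{\mathbf u}(y))\le1$. To each unsafe $y$ we attach a *certificate* $\Phi$, as follows.

If $D(\mathbf u(y)/k)>1$, then some resource $i$ on a path has $\ell_iu_i(y)>1$. We set

$$\Phi(\mathbf x)=\mathbb 1\{\ell_ix_i>1\}.\tag{10}$$

Otherwise, some path $P$ has $\sum_{i\in P}\ell_i\bar u_i(y)>1$. Then $\Delta=\sum_{i\in P}\ell_iu_i(y)-1$ is positive, and we set

$$\Phi(\mathbf x)=1-\sum_{i\in P}\min\Big\{1,\frac{\ell_i[u_i(y)-x_i]^+}{\Delta}\Big\}.\tag{11}$$

In both cases, $\Phi$ is a constant plus at most $k$ one-variable terms, each bounded by $1$ in absolute value. This allows each resource to learn separately.

The multipliers are computed from the backlogs with a step size $\mu$:

$$\lambda_t^0=1,\quad \lambda_t^j=\frac{\sinh(\mu q_t^j)}J\ \ (j\ge1),\quad \Psi_t=\frac1J\sum_{j=1}^J\cosh(\mu q_t^j),\quad \Lambda_t=\max_{s\le t}\Psi_s.\tag{12}$$

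The normalized multipliers $\bar\lambda_t^j=\lambda_t^j/(2\Lambda_t)$, $j=0,\dots,J$, sum to at most $1$.

---

**Algorithm 1** Quantile-Coupled Offloading (QCO)

**Input:** $k$, $c$, $T$ and step sizes $\alpha,\mu$. Each $p_1^i$ is uniform on $\mathcal Q=\{0,1/T,\dots,1\}$.

**For** $t=1,\dots,T$:

1. Draw $Y_t$ uniformly from $[0,h)$ and play $\mathbf x_t=\tilde{\mathbf x}(Y_t)$, computed from $\mathbf p_t$.
2. Observe $\omega_t$. For each $j$, find the largest $y\in\mathcal Q\setminus\{1\}$ that is unsafe for $D_t^j$, and let $\Phi_t^j$ be its certificate. If there is none, let $\Phi_t^j=0$.
3. Form the surrogates $s_t^j(\mathbf x)=b_t^j+\theta\langle\mathbf v_t^j,\mathbf x\rangle+cw_t^j\Phi_t^j(\mathbf x)$. Let $l_t^i(x_i)$ collect the terms of $\sum_{j=0}^J\bar\lambda_t^js_t^j(\mathbf x)$ that involve $x_i$.
4. For all $i$ and $r\in\mathcal Q$, set
$$p_{t+1}^i(r)=\Big(1-\frac1T\Big)\frac{p_t^i(r)e^{-\alpha l_t^i(r)}}{\sum_{r'}p_t^i(r')e^{-\alpha l_t^i(r')}}+\frac1{T(T+1)}.$$
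5. Update the backlogs by (4).

---

### B. Performance analysis

The first two lemmas describe the mean load and the certificates.

**Lemma 1.** For all marginals $\mathbf p$ and every resource $i$, we have $\mathbb E\,\tilde x_i(Y)=\theta\,\mathbb EX_i$.

*Proof:* See Appendix B. ∎

**Lemma 2.** Let $D$ have depth $k$.

(a) If $y$ is safe, then every larger number in $[0,1)$ is safe. If also $y<h$, then $D(\tilde{\mathbf x}(y))\le1$.

(b) If $y$ is unsafe, its certificate satisfies $\Phi(\mathbf x)\le\mathbb 1\{D(\mathbf x)>1\}$ for every action $\mathbf x$. Moreover, $\mathbb E\,\Phi(\mathbf X)\ge y$ for every $\mathbf X$ with marginals $\mathbf p$.

*Proof:* See Appendix C. ∎

**Theorem 1.** Let $\mathbf X\in[0,1]^I$ have any joint law, and construct (9) from its marginals. Then $\mathbb E\,\tilde{\mathbf x}(Y)=\theta_k(c)\,\mathbb E\mathbf X$. For every $D$ of depth $k$ and every $\tau>0$,

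$$\mathbb P\big(D(\tilde{\mathbf x}(Y))>\tau\big)\le c\,\mathbb P\big(D(\mathbf X)>\tau\big).\tag{13}$$

For $k\ge2$, no construction that uses only the marginals and always satisfies (13) can guarantee a larger fraction of the mean.

*Proof:* See Appendix D. ∎

Theorem 1 shows that it is enough to learn the marginals of a good policy. The next result shows that QCO does so. Given $\delta\in(0,1)$ and a variation budget $\mathcal V\ge0$, put

$$L=\ln\frac{12T^2}\delta,\qquad B=c\sqrt{k(I+\mathcal V)TL},\qquad \alpha=\frac B{c^2kT},\qquad \mu=\frac1{50B}.\tag{14}$$

**Theorem 2.** Let $T\ge(I+\mathcal V)L$, and let $(\pi_t)$ be feasible with margin $0$ and variation $\mathcal V$. With probability at least $1-\delta$, QCO has the following properties.

(a) For all $j\ge1$ and $t\le T+1$,
$$q_t^j\le50B\ln(4JT).$$

(b) If some sequence is feasible with margin $\xi>0$ and variation $\mathcal V$, then the regret against $(\pi_t)$ satisfies
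$$R_T\le(75+100c/\xi)\,B.$$

The algorithm does not use $\xi$. Each slot takes $\mathcal O(IJT)$ arithmetic operations and $\mathcal O(J\log T)$ longest-path computations.

*Proof:* See Appendix E. ∎

**Corollary 1.** Consider the network of Section II-A with i.i.d. states, bounded arrivals and bounded energies per bit. Let $\theta=1-1/(2c)$. Suppose that some policy has outage probabilities at most $\epsilon_m$ and serves $1/\theta$ times the mean arrivals within $1/\theta$ times the energy budgets. Then, for large $T$ and with probability at least $1-1/T$, the following quantities are $\tilde{\mathcal O}(c\sqrt{(M+N)T})$ under QCO, in the scaled units of (3):

- every queue length at every time;
- the excess energy of each SD on every interval;
- the number of late tasks of the $m$th SD on every interval, minus $c\epsilon_m$ times the length of the interval.

*Proof:* Apply Theorem 2(a) with $k=2$, $\mathcal V=0$ and $\delta=1/T$. ∎

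### C. Optimality of the trade-off

A *pipeline* has $k$ tiers. Tier $1$ consists of the uplinks of SDs that always have data to send, and the other tiers consist of servers. The capacities in each tier sum to $1$. Let $\bar x^j$ be the capacity-weighted load of tier $j$. The throughput is $\bar x^1$, and the buffer after tier $j<k$ has drift $\bar x^j-\bar x^{j+1}$.

In each slot, the state names one SD $m$ with an urgent task, whose normalized delay is

$$D(\mathbf x)=\ell_mx_m+\sum_{j=2}^k\ \max_{i\in\text{tier }j}\ell_ix_i.\tag{15}$$

For $k=2$, this is (1) with local processing switched off. The states are i.i.d. from an explicitly listed distribution. Let $o(\mathbf x)$ be the probability that the urgent task is late. Given $\epsilon\in(0,1/c]$, let OPT be the largest throughput of a fixed action with $o(\mathbf x)\le\epsilon$ and no positive drift.

We call $(\vartheta,c)$ *attainable at depth $k$* if some randomized algorithm does the following. Given a pipeline and an accuracy $\varrho>0$, it outputs a list of actions. With probability at least $2/3$, the averages over the list satisfy

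$$\text{throughput}\ge\vartheta\,{\rm OPT}-\varrho,\qquad \text{outage}\le c\epsilon+\varrho,\qquad \text{every drift}\le\varrho.\tag{16}$$

Its running time must be polynomial in the input size, $1/\varrho$, $1/\epsilon$ and $\ell_{\max}$, where $\ell_{\max}$ is the larger of $1$ and the largest coefficient.

Any polynomial-time online algorithm gives such a method if, with high probability, its $\vartheta$-scaled regret and its backlogs are at most a polynomial in these parameters times $T^{1-\Omega(1)}$. One runs it on sampled states and outputs its actions. By Azuma's inequality, the observed number of late tasks is within $\mathcal O(\sqrt T)$ of $\sum_to(\mathbf x_t)$.

In particular, Theorem 2 shows that $(\theta_k(c),c)$ is attainable. The margin it needs is supplied by the action with load $(j-1)/(k^2\ell_{\max})$ throughout tier $j$, which is never late and has negative drifts.

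**Theorem 3.** Fix $k\ge2$ and a rational $c\ge1$, and assume NP ≠ RP.

(a) No pair $(\vartheta,c)$ with $\vartheta>c/k$ is attainable at depth $k$. In particular, $\theta_k(1)=1/k$ is optimal.

(b) If the Unique Games Conjecture holds, no pair $(\vartheta,c)$ with $\vartheta>\theta_k(c)$ is attainable at depth $k$.

*Proof:* See Appendix F. ∎

### D. Distributed implementation

Each resource needs only its own marginal and the broadcast number $Y_t$ to compute its load. After the slot, the BS collects the state and announces the normalized multipliers and the certificates. Each certificate is described by $\mathcal O(k)$ numbers. The BS can compute them because it can reproduce the updates of all the marginals.

## V. NUMERICAL VALUES

Table II evaluates the formula for $\theta_k(c)$. The entries do not depend on the size of the network or on $\epsilon$. For example, in the model of [1], QCO asymptotically meets an outage target of $10^{-4}$ while carrying 95% of any traffic that can be carried at $10^{-5}$. For every depth, the choice $c=k$ retains more than $1-1/e$ of the traffic.

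**TABLE II: Guaranteed Fraction of the Traffic**

| | $c=1$ | $c=2$ | $c=5$ | $c=10$ |
|---|---|---|---|---|
| $k=1$ | 1 | 1 | 1 | 1 |
| $k=2$ | 0.500 | 0.750 | 0.900 | 0.950 |
| $k=3$ | 0.333 | 0.583 | 0.813 | 0.903 |
| $k=5$ | 0.200 | 0.388 | 0.672 | 0.819 |

## VI. CONCLUSION

We have given a polynomial-time online algorithm for offloading under outage, queue and energy constraints. At $c$ times the outage target, it retains a fraction $\theta_k(c)$ of the traffic. Assuming the Unique Games Conjecture and NP ≠ RP, this is the best possible fraction. The computational price of outage guarantees is therefore set by the number of serial stages and does not grow with the number of parallel resources.

Two questions remain open. The first is whether the conjecture can be removed for $c>1$. The second is whether a larger fraction is attainable when the channels are independent of the servers, since our hard instances correlate them.

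## APPENDIX

### A. Example

Let $k\ge2$. For $\tau>0$, put $y(\tau)=[1-\tau^{1/(k-1)}]^+$. We claim that there are variables $r_1,\dots,r_k$, each uniform on $[0,1]$, with

$$\mathbb P\Big(\sum_{j=1}^kr_j^{k-1}>\tau\Big)\le y(\tau).\tag{17}$$

Let $(W_1,\dots,W_k)$ be Dirichlet with all parameters equal to $1/(k-1)$. Then $\sum_jW_j=1$, and each $W_j$ has law ${\rm Beta}(1/(k-1),1)$. Hence $W_j^{1/(k-1)}$ is uniform on $[0,1]$.

Write $y=y(\tau)$. With probability $y$, draw all the $r_j$ uniformly from $[1-y,1]$. Otherwise set $r_j=(1-y)W_j^{1/(k-1)}$. The marginals are uniform. In the second case, the sum in (17) equals $(1-y)^{k-1}\le\tau$, which proves the claim.

Put $\tau_0=(1-h)^{k-1}$, so that $y(\tau_0)=h$. Computing the area under $y(\tau)$ in the other order gives

$$\int_{\tau_0}^\infty y(\tau)\,d\tau=\int_0^h\big((1-y)^{k-1}-\tau_0\big)\,dy=\frac{\theta-\tau_0}c.\tag{18}$$

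### B. Proof for Lemma 1

Let $G(y)=\int_y^1u_i(s)\,ds$, so that $G(0)=\mathbb EX_i$. Since $\kappa'(y)=k\kappa(y)/(1-y)$, we have, almost everywhere on $[0,h)$,

$$\frac d{dy}\big[(\kappa-1)G\big]=k\kappa\,\bar u_i+(1-\kappa)u_i=k\,\tilde x_i.$$

The product $(\kappa-1)G$ is absolutely continuous. It tends to $0$ as $y\uparrow h$, because $\kappa\to1$ if $h<1$, and $G\to0$ if $h=1$. Therefore

$$k\int_0^h\tilde x_i(y)\,dy=\big(1-(1-h)^k\big)\,\mathbb EX_i.$$

Dividing by $kh$ proves the lemma.

### C. Proof for Lemma 2

For (a), the vectors $\mathbf u(y)$ and $\bar{\mathbf u}(y)$ are nonincreasing in $y$, and $D$ is nondecreasing. Thus larger numbers remain safe. The bound on $D(\tilde{\mathbf x}(y))$ follows from (9) and the convexity of $D$.

For (b), consider first the certificate (10). If $\ell_ix_i>1$, then $D(\mathbf x)>1$, because $i$ lies on a path. Also $\mathbb E\,\Phi(\mathbf X)\ge\mathbb P(X_i\ge u_i(y))\ge y$.

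Now consider (11), for which $\Phi\le1$. If $D(\mathbf x)\le1$, then

$$\sum_{i\in P}\ell_i[u_i(y)-x_i]^+\ge\sum_{i\in P}\ell_iu_i(y)-1=\Delta.$$

Nonnegative numbers with sum at least $1$ still have sum at least $1$ after each is truncated at $1$. Hence $\Phi(\mathbf x)\le0$, which proves the pointwise bound.

Finally, $\mathbb E[u_i(y)-X_i]^+=(1-y)(u_i(y)-\bar u_i(y))$. Dropping the truncation gives

$$\mathbb E\,\Phi(\mathbf X)\ge1-(1-y)\,\frac{\sum_{i\in P}\ell_iu_i(y)-\sum_{i\in P}\ell_i\bar u_i(y)}{\sum_{i\in P}\ell_iu_i(y)-1}\ge y.$$

### D. Proof for Theorem 1

The statement about the mean is Lemma 1. For (13), we may assume $\tau=1$, since $D/\tau$ also has depth $k$. Let $y^*$ be the supremum of the unsafe numbers, or $0$ if there are none. Lemma 2(a) gives

$$\mathbb P\big(D(\tilde{\mathbf x}(Y))>1\big)\le\mathbb P(Y\le y^*)\le cy^*.$$

Lemma 2(b) gives $\mathbb P(D(\mathbf X)>1)\ge y^*$. This proves (13).

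For the last statement, take $k$ resources in series with unit coefficients. Give each the marginal law of $r^{k-1}$, where $r$ is uniform. The mean loads sum to $1$. A vector $\tilde{\mathbf X}$ constructed from the marginals must satisfy (13) for every coupling in (17). Hence $\mathbb P(\sum_i\tilde X_i>\tau)\le c\,y(\tau)$ for all $\tau>0$. By (18),

$$\mathbb E\sum_i\tilde X_i\le\tau_0+c\int_{\tau_0}^\infty y(\tau)\,d\tau=\theta.$$

### E. Proof for Theorem 2

Steps 1–4 apply to any sequence $(\pi_t)$ that is feasible with a margin $\xi\ge0$ and variation $\mathcal V$. Note that $T\ge2$, $B\ge c\sqrt{TL}$, $|g_t^j|\le1$ and $|\hat g_t^j|\le c$.

*Step 1: Surrogates.* The expectation of $s_t^j$ depends only on the marginals, so we write it as $s_t^j(\mathbf p)$. By Lemma 2 and step 2 of the algorithm, every unsafe number is at most $\mathbb E_{\mathbf p_t}\Phi_t^j+1/T$. Together with Lemma 1, this gives

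$$\mathbb E[g_t^j(\mathbf x_t)\mid\mathcal F_{t-1},\omega_t]\le s_t^j(\mathbf p_t)+c/T.\tag{19}$$

Let $\mathbf p_t^*$ be the marginals of $\pi_t$ after all loads are rounded down to $\mathcal Q$. Rounding down increases neither the delays nor the total variation distances. The pointwise bound in Lemma 2(b) then gives

$$s_t^j(\mathbf p_t^*)\le\hat g_t^j(\pi_t)+1/T.\tag{20}$$

*Step 2: Regret on an interval.* The form of the certificates and the scaling of (3) imply $\|l_t^i\|_\infty\le c$ and $\sum_i\|l_t^i\|_\infty^2\le c^2k$. The assumption on $T$ gives $\alpha c\le1$. We use $e^a\le1+a+a^2$ for $|a|\le1$, and $\ln(1-1/T)\ge-2/T$. The update of the marginals then yields

$$\alpha\langle p_t^i-p_t^{*i},l_t^i\rangle\le\langle p_t^{*i},\ln p_{t+1}^i-\ln p_t^i\rangle+\frac2T+\alpha^2\|l_t^i\|_\infty^2.$$

Moreover, $0\le-\ln p_t^i(r)\le\ln(T(T+1))\le L-2$. By summation by parts, the first term on the right sums over any interval to at most $(L-2)\big(1+\sum_td_{\rm TV}(p_t^{*i},p_{t-1}^{*i})\big)$. Summing over $i$, we obtain for all $t_1\le t_2$

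$$\sum_{t=t_1}^{t_2}\sum_{j=0}^J\bar\lambda_t^j\big(s_t^j(\mathbf p_t)-s_t^j(\mathbf p_t^*)\big)\le\frac{(I+\mathcal V)L}\alpha+\alpha c^2kT=2B.\tag{21}$$

*Step 3: Concentration.* Define

$$e_t=\sum_{j\ge0}\bar\lambda_t^j\Big(g_t^j(\mathbf x_t)-\mathbb E[g_t^j(\mathbf x_t)\mid\mathcal F_{t-1},\omega_t]\Big)+\sum_{j\ge1}\bar\lambda_t^j\Big(\hat g_t^j(\pi_t)-\mathbb E[\hat g_t^j(\pi_t)\mid\mathcal F_{t-1}]\Big).$$

The multipliers are determined by $\mathcal F_{t-1}$, so the $e_t$ are martingale differences with $|e_t|\le4c$. By Azuma's inequality, their sum over a given interval exceeds $4c\sqrt{2TL}\le6B$ with probability at most $e^{-L}$. We take a union bound over all intervals and over the at most two sequences in the theorem. With probability at least $1-\delta$, all these sums are at most $6B$. We work on this event.

Put

$$\phi_t=g_t^0(\mathbf x_t)-\hat g_t^0(\pi_t)+\xi\sum_{j\ge1}\lambda_t^j.$$

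Combining (6) and (19)–(21) gives

$$\sum_{t=t_1}^{t_2}\frac1{2\Lambda_t}\Big(\phi_t+\sum_{j\ge1}\lambda_t^jg_t^j(\mathbf x_t)\Big)\le2B+6B+c+1\le10B.$$

This holds on every suffix of the interval, and $\Lambda_t$ is nondecreasing. Summation by parts therefore gives

$$\sum_{t=t_1}^{t_2}\Big(\phi_t+\sum_{j\ge1}\lambda_t^jg_t^j(\mathbf x_t)\Big)\le20B\Lambda_{t_2}.\tag{22}$$

*Step 4: Drift.* We have $\cosh([a]^+)\le\cosh a$. We also have $\cosh(a+b)\le\cosh a+b\sinh a+b^2\cosh a$ for $|b|\le1$. Hence

$$\Psi_{t+1}-\Psi_t\le\mu\sum_{j\ge1}\lambda_t^jg_t^j(\mathbf x_t)+\mu^2\Psi_t.$$

Let $\Lambda^*=\Lambda_{T+1}$. Since $20\mu B+\mu^2T\le1/2$, inequality (22) yields

$$\Psi_{t_2+1}-\Psi_{t_1}+\mu\sum_{t=t_1}^{t_2}\phi_t\le\Lambda^*/2.\tag{23}$$

*Step 5: Backlogs.* Choose $t^*$ with $\Psi_{t^*}=\Lambda^*$. If $t^*=1$, then $\Lambda^*=1$. Otherwise, apply (23) on $[1,t^*-1]$, using $\Psi_1=1$ and $\phi_t\ge-2c$. In both cases $\Lambda^*\le2+4c\mu T\le2T$. Thus $e^{\mu q_t^j}\le2J\Lambda^*\le4JT$, which proves (a).

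*Step 6: Regret.* First use the sequence with margin $\xi>0$. Since $\sum_{j\ge1}\lambda_t^j\ge\Psi_t-1$, we have $\phi_t\ge0$ whenever $\Psi_t>1+2c/\xi$.

Suppose that $\Lambda^*>1+2c/\xi$. Let $t_1$ be the last slot before $t^*$ with $\Psi_{t_1}\le1+2c/\xi$. Applying (23) on $[t_1,t^*-1]$ gives $\Lambda^*/2\le1+2c/\xi+2c\mu$. In every case, therefore, $\Lambda^*\le3+4c/\xi$.

Now apply (23) on $[1,T]$ to the benchmark, with margin $0$. Since $\Psi_{T+1}\ge\Psi_1$, we obtain $\mu R_T\le\Lambda^*/2$, which proves (b).

For the running time, the quantities (8) are tabulated on $\mathcal Q$ in $\mathcal O(IT)$ operations. Step 2 of the algorithm is a bisection, by Lemma 2(a). Steps 3 and 4 take $\mathcal O(IJT)$ operations.

### F. Proof for Theorem 3

Fix $\vartheta'<\vartheta$ that still exceeds the threshold in question. From an NP-hard promise problem, we construct a pipeline, a target $\epsilon$, and numbers $\upsilon>0$ and $K\ge0$. The quantities $1/\upsilon$, $K$, $1/\epsilon$ and $\ell_{\max}$ are polynomially bounded. In the YES case, ${\rm OPT}\ge\upsilon$. In the NO case, every action satisfies

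$$\frac1k\sum_{j=1}^k\bar x^j\le\vartheta'\upsilon+K\big(o(\mathbf x)-c\epsilon\big).\tag{24}$$

This suffices. Suppose that $(\vartheta,c)$ is attainable, and take $\varrho=(\vartheta-\vartheta')\upsilon/(K+k+2)$. Run the algorithm, and accept if its output satisfies (16) with $\upsilon$ in place of OPT. This test takes polynomial time. A YES instance is accepted with probability at least $2/3$. In a NO instance, a list that meets the outage and drift conditions has, by (24), throughput at most

$$\vartheta'\upsilon+(K+k)\varrho<\vartheta\upsilon-\varrho.$$

So a NO instance is never accepted, and NP = RP.

In both constructions, the coefficients that a state does not mention are zero.

#### 1) Part (a)

We use the following result.

**Fact 1** [24]. For every $\sigma\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $n^{1-\sigma}$ from those whose independence number is at most $n^\sigma$.

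Take $\sigma=1/(2k)$ and assume that $n$ is large. Each tier $j$ has one resource $(j,v)$ of capacity $1/n$ for each vertex $v$. Let $\chi=1/(2kn^k)$. The state is drawn as follows.

- With probability $\chi$, choose a uniform vertex $v$ and set $D=n\sum_jx_{j,v}$.
- Otherwise, choose a uniform tuple $(v_1,\dots,v_k)$. If it forms a $k$-clique, set $D=\sum_jx_{j,v_j}$. If not, set $D=0$.

Put $s=\lceil n^{1-\sigma}\rceil$, $\upsilon=s/n$ and $\epsilon=\chi\upsilon$.

In the YES case, give load $1$ to all resources of an independent set of size $s$, and load $0$ to the others. A clique contains at most one of these vertices, so no clique state is late. The outage probability is $\epsilon$, and every tier carries $\upsilon$.

In the NO case, the Erdős–Szekeres bound shows that a vertex set without a $k$-clique has at most $H=(n^\sigma+1)^{k-1}\le2^k\sqrt n$ elements. Fix an action $\mathbf x$ and let $S=\{v:\sum_jx_{j,v}>1/n\}$. Then $o(\mathbf x)\ge\chi|S|/n$.

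Suppose first that no clique state is late. Summing over the $k$ cyclic shifts of a $k$-clique shows that its $k^2$ resources have total load at most $k$. Remove disjoint $k$-cliques from $S$ until at most $H$ vertices remain. The total load of all resources is then at most $|S|+kH+1$. Hence

$$\frac1k\sum_j\bar x^j\le\frac{o(\mathbf x)}{k\chi}+\frac{H+1}n.$$

If some clique state is late, then $o(\mathbf x)\ge1/(2n^k)=k\chi$, and the same inequality holds trivially.

Finally, $c\epsilon/(k\chi)=(c/k)\upsilon$, and $(H+1)/(n\upsilon)\to0$ because $s\ge n^{3/4}$. This gives (24) with $K=1/(k\chi)$.

#### 2) Part (b)

A *unique game* consists of a bipartite graph, a probability distribution on its edges, and a permutation $\sigma_e$ of $\{1,\dots,R\}$ for each edge. A labelling $\Gamma$ of the vertices satisfies $e=(v,w)$ if $\Gamma(v)=\sigma_e(\Gamma(w))$.

**Unique Games Conjecture** [23]. For every $\eta\in(0,1/2)$, there is an $R$ for which it is NP-hard to distinguish the following two cases: some labelling satisfies a random edge with probability at least $1-\eta$, or every labelling does so with probability at most $\eta$.

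Let $1/\zeta\ge2$ be an integer, and give $\Omega=\{0,\zeta,\dots,1-\zeta\}$ the uniform measure. The *influence* ${\rm Inf}_i(f)$ of coordinate $i$ on $f:\Omega^R\to[0,1]$ is the expected variance of $f$ in that coordinate when the others are fixed. It is convex in $f$.

Let $\mathsf N_\gamma f(\mathbf r)$ be the mean of $f$ after each coordinate of $\mathbf r$ is redrawn independently with probability $\gamma$. Expanding $f$ in an orthonormal product basis gives the standard bound

$$\sum_i{\rm Inf}_i(\mathsf N_\gamma f)\le\max_{d\ge0}d(1-\gamma)^{2d}\le1/\gamma.\tag{25}$$

We use the "It Ain't Over Till It's Over" theorem in the following qualitative form.

**Fact 2** [25, Theorem 4.9]. For each $\zeta$, there are $\zeta',\iota>0$, independent of $R$, with the following property. Let $f:\Omega^R\to[0,1]$ have mean $\zeta$ and all influences at most $\iota$. Draw $\mathbf r$ uniformly, and put each coordinate into a set $F$ independently with probability $\zeta$. Then, with probability at least $1-\zeta$, the average of $f$ over the coordinates in $F$, with the others fixed at $\mathbf r$, is at least $\zeta'$.

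The same conclusion holds when the mean exceeds $\zeta$, since scaling $f$ down only reduces its influences.

*Parameters.* We choose $\zeta$ small, depending on $k$, $c$ and $\vartheta'$. We then set, in order,

$$Q=\Big\lceil\frac{\ln(1/\zeta)}{\zeta'}\Big\rceil,\qquad \gamma=\frac\zeta{kQ},\qquad \eta=\min\Big\{\gamma,\frac{\zeta^2\iota^2\gamma}{4k}\Big\}.$$

The conjecture supplies $R$. All these numbers are constants.

Let the deadline $\tau$ be uniform on $\{\tau_0+\zeta,\tau_0+2\zeta,\dots,\tau_0+k\}$. Since $y(\tau)$ is nonincreasing, (18) gives

$$\mathbb E\,y(\tau)\le\frac{\theta-\tau_0}{ck}.\tag{26}$$

Counting the deadlines below a number $S\in[0,k]$ gives

$$S\le\tau_0+\zeta+k\,\mathbb P_\tau(S>\tau).\tag{27}$$

For each deadline, round the variables of Appendix A down to $\Omega$. This gives a law $\nu_\tau$ on $\Omega^k$ that has uniform marginals and satisfies (17). Minimizing the left side of (17) over laws with uniform marginals is a rational linear program. We may therefore take $\nu_\tau$ to be rational.

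*The pipeline.* There is one SD $(v,\mathbf r)$ for each left vertex $v$ and each $\mathbf r\in\Omega^R$. Each tier $j\ge2$ has one server $(j,w,\mathbf r)$ for each right vertex $w$ and each $\mathbf r\in\Omega^R$. The capacity of a resource is $\zeta^R$ times the probability that a random edge contains its vertex. Write $(\mathbf r\circ\sigma)_i=r_{\sigma(i)}$. A state is drawn as follows.

1. Draw $\tau$, the left endpoint $v$ of a random edge, and a set $F$ as in Fact 2, all independently.
2. Draw $\mathbf r^1,\dots,\mathbf r^k\in\Omega^R$ so that the tuples $(r_i^1,\dots,r_i^k)$ are i.i.d. with law $\nu_\tau$. The urgent SD is $(v,\mathbf r^1)$.
3. For each tier $j\ge2$, repeat the following $Q$ times independently. Draw an edge $e=(v,w)$ conditionally on $v$. Obtain $\mathbf r'$ from $\mathbf r^j$ by redrawing the coordinates in $F$, and then redrawing each coordinate with probability $\gamma$. Mark the server $(j,w,\mathbf r'\circ\sigma_e)$.
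4. Give the coefficient $1/\tau$ to the urgent SD and to the marked servers.

There are polynomially many states, and their probabilities can be listed in polynomial time. Put

$$\epsilon=\frac{\theta-\tau_0}{ck}+3\zeta,\qquad \upsilon=\frac1k-\zeta.$$

*YES case.* Let $\Gamma$ be a good labelling. Give load $r_{\Gamma(v)}^{k-1}$ to the SD $(v,\mathbf r)$, and load $r_{\Gamma(w)}^{k-1}$ to the server $(j,w,\mathbf r)$. Every tier carries $\zeta\sum_{r\in\Omega}r^{k-1}\ge\upsilon$.

Except with probability $\zeta+kQ(\gamma+\eta)\le3\zeta$, all sampled edges are satisfied and coordinate $\Gamma(v)$ is never redrawn. On this event, $\tau D=\sum_j(r^j_{\Gamma(v)})^{k-1}$. By (17) and (26), the outage probability is at most $\epsilon$.

*NO case.* Fix any action $\mathbf x$. For a tier $j\ge2$ and a level $z\in\Omega$, define

$$f_w^{j,z}(\mathbf r)=\mathbb 1\{x_{j,w,\mathbf r}\ge z\},\qquad \bar f_v^{j,z}(\mathbf r)=\mathbb E_{e=(v,w)\mid v}\big[(\mathsf N_\gamma f_w^{j,z})(\mathbf r\circ\sigma_e)\big].$$

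Call $v$ *exceptional for $(j,z)$* if some coordinate $i$ has influence greater than $\iota$ on $\bar f_v^{j,z}$.

We first show that exceptional vertices are rare. Fix $(j,z)$, and label each exceptional $v$ by such a coordinate $i$. Label each $w$ by a uniformly random coordinate whose influence on $\mathsf N_\gamma f_w^{j,z}$ is at least $\iota/2$. By (25), there are at most $2/(\iota\gamma)$ choices. Vertices without a candidate are labelled arbitrarily.

For an exceptional $v$, convexity gives

$$\mathbb E_{e\mid v}\,{\rm Inf}_{\sigma_e^{-1}(i)}(\mathsf N_\gamma f_w^{j,z})>\iota.$$

Influences are at most $1$, so $\sigma_e^{-1}(i)$ is a candidate label for $w$ with probability at least $\iota/2$. A random edge at $v$ is thus satisfied with probability at least $\iota^2\gamma/4$. Hence $v$ is exceptional for $(j,z)$ with probability at most $4\eta/(\iota^2\gamma)$. There are fewer than $k/\zeta$ pairs $(j,z)$. By the choice of $\eta$, the probability that $v$ is exceptional for some pair is at most $\zeta$.

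Let $z_j(v)$ be the largest $z\in\Omega$ for which $\bar f_v^{j,z}$ has mean at least $\zeta$. The level $0$ always qualifies. By maximality,

$$\mathbb E_{w,\mathbf r\mid v}\,x_{j,w,\mathbf r}\le z_j(v)+2\zeta.\tag{28}$$

Now condition on $\tau$ and on a vertex $v$ that is exceptional for no pair. The vector $\mathbf r^j$ is uniform and independent of $F$. Given $(\mathbf r^j,F)$, consider the probability that one marked server in tier $j$ has load at least $z_j(v)$. It equals the average of $\bar f_v^{j,z_j(v)}$ over the coordinates in $F$, with the others fixed at $\mathbf r^j$. By Fact 2, it is at least $\zeta'$, except with probability $\zeta$. Since $(1-\zeta')^Q\le\zeta$, the largest marked load in tier $j$ is at least $z_j(v)$, except with probability $2\zeta$.

Taking a union bound over the tiers and the exceptional vertices, we find that with probability at least $1-2k\zeta$,

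$$\tau D(\mathbf x)\ge S:=x_{v,\mathbf r^1}+\sum_{j=2}^kz_j(v).$$

Therefore $\mathbb P(S>\tau)\le o(\mathbf x)+2k\zeta$. The variable $S$ is independent of $\tau$, because $\mathbf r^1$ is uniform for every deadline. Thus (28) and (27) give

$$\sum_{j=1}^k\bar x^j\le\mathbb ES+2k\zeta\le\tau_0+\zeta+k\big(o(\mathbf x)+2k\zeta\big)+2k\zeta\le\tau_0+k\,o(\mathbf x)+4k^2\zeta.$$

Dividing by $k$ and substituting the value of $\epsilon$, we obtain

$$\frac1k\sum_{j=1}^k\bar x^j\le\frac\theta k+(3c+4k)\zeta+\big(o(\mathbf x)-c\epsilon\big).$$

Since $\vartheta'>\theta$, a small enough $\zeta$ ensures that $\theta/k+(3c+4k)\zeta\le\vartheta'\upsilon$ and $c\epsilon\le1$. This is (24) with $K=1$, and the proof is complete.

## REFERENCES

[1] Z. Sun and M. R. Nakhai, "An online learning algorithm for distributed task offloading in multi-access edge computing," *IEEE Trans. Signal Process.*, vol. 68, pp. 3090–3102, 2020.

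[2] T. Chen, Q. Ling, and G. B. Giannakis, "An online convex optimization approach to proactive network resource allocation," *IEEE Trans. Signal Process.*, vol. 65, no. 24, 2017.

[3] H. Yu, M. J. Neely, and X. Wei, "Online convex optimization with stochastic constraints," in *Proc. NeurIPS*, 2017.

[4] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *Proc. NeurIPS*, 2024.

[5] W. Zhang and W. Mo, "Real-time hard peak age-of-information safety with no-regret learning," arXiv:2607.27626, 2026.

[6] C.-F. Liu, M. Bennis, M. Debbah, and H. V. Poor, "Dynamic task offloading and resource allocation for ultra-reliable low-latency edge computing," arXiv:1812.08076, 2018.

[7] "Task offloading optimization in mobile edge computing under uncertain processing cycles and intermittent communications," arXiv:2309.04204, 2023.

[8] L. Wang, W. K. G. Seah, G. Xu, X. Xu, and B. Huang, "Minimizing bottleneck overload risk in online edge task placement under workload uncertainty," arXiv:2611.04425, 2026.

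[9] J. Luedtke, S. Ahmed, and G. L. Nemhauser, "An integer programming approach for linear programs with probabilistic constraints," *Math. Program.*, vol. 122, 2010.

[10] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM J. Optim.*, vol. 17, no. 4, 2006.

[11] J. Kleinberg, Y. Rabani, and É. Tardos, "Allocating bandwidth for bursty connections," *SIAM J. Comput.*, vol. 30, no. 1, 2000.

[12] W. Xie and S. Ahmed, "Bicriteria approximation of chance-constrained covering problems," *Oper. Res.*, vol. 68, no. 2, 2020.

[13] M. Ono, Y. Kuwata, and J. Balaram, "Mixed-strategy chance constrained optimal control," in *Proc. American Control Conf.*, 2013.

[14] E. Hazan and S. Kale, "Online submodular minimization," *J. Mach. Learn. Res.*, vol. 13, 2012.

[15] F. Bach, "Submodular functions: From discrete to continuous domains," *Math. Program.*, vol. 175, 2019.

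[16] C. Bernard, X. Jiang, and R. Wang, "Risk aggregation with dependence uncertainty," *Insurance Math. Econom.*, vol. 54, 2014.

[17] P. Embrechts and G. Puccetti, "Bounds for functions of dependent risks," *Finance Stoch.*, vol. 10, 2006.

[18] B. Wang and R. Wang, "The complete mixability and convex minimization problems with monotone marginal densities," *J. Multivariate Anal.*, vol. 102, 2011.

[19] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, 1998.

[20] M. Castiglioni, A. Celli, and C. Kroer, "Online learning under budget and ROI constraints via weak adaptivity," in *Proc. ICML*, 2024.

[21] N. Bansal and S. Khot, "Optimal long code test with one free bit," in *Proc. IEEE FOCS*, 2009.

[22] O. Svensson, "Hardness of vertex deletion and project scheduling," *Theory Comput.*, vol. 9, 2013.

[23] S. Khot, "On the power of unique 2-prover 1-round games," in *Proc. ACM STOC*, 2002.

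[24] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory Comput.*, vol. 3, 2007.

[25] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, vol. 171, no. 1, 2010.
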